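# A short proof of the limit theorems for single index regression with locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the uniform convergence rate stated by Agua and Bouzebda for the Nadaraya-Watson estimator in single index regression with locally stationary functional covariates. Mixing is used only to count, up to a constant factor, the covariates in each kernel window. The rest of the argument conditions on the covariates and concerns independent variables. The same conditioning gives the central limit theorem without blocking. Several assumptions become unnecessary, and the rate extends to the whole time interval. The printed statements need some corrections, which we identify and justify.

**Keywords:** convergence rates; kernel regression; functional time series; locally stationary process; single index model; contraction principle

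**Mathematics Subject Classification:** 60F05, 62G08, 62G20, 62M10

## 1. Introduction

Kernel regression on a functional covariate is governed by small-ball probabilities [8]. A single index keeps these probabilities large by measuring distance along one direction [5], and local stationarity [6] lets the model drift over time. Masry [17] treated stationary functional data, Vogt [19] locally stationary vectors, and Kurisu [12] locally stationary functional data. Agua and Bouzebda [1] added the single index. Their main theorem is a rate for the Nadaraya-Watson (NW) estimator that is uniform in time, covariate and index. It is accompanied by a central limit theorem.

The proofs in [1, 12] follow the scheme of [10, 19]. A uniform rate for general kernel averages is derived from Liebscher's inequality [15] and a variance estimate for mixing sums. It is then applied three times, and the expected bias is split into four terms. Asymptotic normality is obtained by big and small blocks.

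### 1.1. Paper contribution

We bypass the general kernel average. The estimator is a weighted mean, so its bias is bounded pathwise. Given the covariates, its noise is a sum of independent variables. Thus all we need from the dependent covariates is the order of magnitude of some counts. The three results we quote concern independent variables: Chernoff's bound, the contraction principle, and Lindeberg's theorem. No lemma of [1] is used.

The ingredients are known. Conditioning on the design is classical, and appears in [5] for the functional single index model with independent data. The closest argument in structure is that of Bettinger, Portier and Saumard [3], who bound a local average through the diameter and the occupancy of its window, for independent data and sub-Gaussian errors. See also [7] for dependent designs. Thinning a mixing sequence into progressions appears in [13], and comparison with independent variables in [4]. A reduction to mixing indicators is used in [16] for median-of-means estimators. Our noise bound combines the usual contraction argument for linear classes [2, 14] with the hyperbolic cosine device of [18]. Our contribution is to assemble these ideas into a proof under the polynomial mixing, moment and bandwidth conditions of [1].

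The theorem of [1] cannot be taken entirely literally, and Remark 3.1 lists every difference between its hypotheses and ours. For the identified index of the model, or any finite set of indices, we assume nothing beyond what [1] states or uses. For infinite index sets, the covering condition of [1] is insufficient (Example 4.1), and we prove the theorem with a corrected one.

### 1.2. Paper organization

Section 2 describes the setting, and Section 3 states the theorems. Section 4 gives counterexamples, and Section 5 concludes. The theorems are proved in Appendix-A, using three lemmas proved in Appendix-B.

### 1.3. Notations

We write $a\lesssim b$ if $a\le Cb$ for all large $T$, and $a\asymp b$ if also $b\lesssim a$. Constants, and the threshold for $T$, do not depend on the time, the covariate value or the index.

## 2. Settings

### 2.1. Model

Let $\Theta$ and $S$ be compact subsets of a real separable Hilbert space $\mathcal H$, and put $d_\theta(x,y)=|\langle\theta,x-y\rangle|$. Abbreviate the covariates $X_{t,T}$ to $X_t$. The model is

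$$Y_{t,T}=m_\theta(t/T,X_t)+\sigma_t\varepsilon_t,\qquad m_\theta(u,x)=m(u,\langle\theta,x\rangle),\qquad 1\le t\le T. \tag{2.1}$$

The $\varepsilon_t$ are i.i.d., independent of the covariates, centered, and normalized to have variance one. The scale is $\sigma_t=\sigma(t/T,\langle\theta_0,X_t\rangle)$, where $\theta_0$ is the true index.

In statements uniform over $\Theta$, the responses attached to $\theta$ are given by (2.1), with one error array $\sigma_t\varepsilon_t$ for all $\theta$, as in the proof in [1]. This includes the case where a single sample obeys the model for every $\theta\in\Theta$.

### 2.2. Local stationarity

**Definition 2.1.** The covariates are locally stationary with exponent $\rho>0$ if, for every $u\in[0,1]$, some strictly stationary process $\{X_t^{(u)}\}$ satisfies

$$d_\theta(X_t,X_t^{(u)})\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}^{(u)}\quad\text{a.s.},\qquad \mathbb E\big[(U_{t,T}^{(u)})^\rho\big]\le C.$$

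### 2.3. Mixing condition

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $t$ and $T$, all $A\in\sigma(X_s:s\le t)$, and all $B\in\sigma(X_s:s\ge t+k)$. Suppose $U$ and $V$ are measurable for these two fields and take values in intervals of lengths $\ell$ and $\ell'$. Then

$$|\operatorname{Cov}(U,V)|=\Big|\iint\operatorname{Cov}(\mathbb 1_{U>y},\mathbb 1_{V>z})\,dy\,dz\Big|\le \ell\ell'\alpha(k). \tag{2.2}$$

## 3. Main results

### 3.1. Kernel estimation for regression functions

For a bandwidth $h=h_T\to0$, the NW estimator is

$$\hat m_\theta(u,x)=\frac1D\sum_{t=1}^Tw_tY_{t,T},\qquad w_t=K_1\Big(\frac{u-t/T}h\Big)K_2\Big(\frac{d_\theta(x,X_t)}h\Big),\qquad D=\sum_{t=1}^Tw_t.$$

The following conditions keep their labels from [1] and hold uniformly in $\theta\in\Theta$.

**Assumption 3.1.** (Model and kernels)

- **(M1)** Definition 2.1 holds.
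- **(M2)** For $u\in[0,1]$, $x\in S$ and $r>0$,
$$0<c\,\phi_\theta(r)\le\mathbb P\big(d_\theta(x,X_t^{(u)})\le r\big)\le C\phi_\theta(r).$$
Also $\int_0^r\phi_\theta(s)\,ds\ge C_\phi r\phi_\theta(r)$ for $0<r<r_0$, where $C_\phi,r_0>0$.
- **(M4)** $|m_\theta(u,x)-m_\theta(u',y)|\le c_m\big(d_\theta(x,y)^\beta+|u-u'|^\beta\big)$ for some $\beta>0$.
- **($\Sigma$1)** $0<c_\sigma\le\sigma\le C_\sigma$.
- **(KB1)** $K_1$ is nonnegative, even and Lipschitz, vanishes outside $[-C_1,C_1]$, and has integral one.
- **(KB2)** $K_2$ is supported on $[0,1]$ and $K_2(1)=0$. On $[0,1]$, its derivative lies between two negative constants.

Put

$$N_\theta=Th\phi_\theta(h),\qquad a_\theta=\sqrt{\frac{\log T}{N_\theta}},\qquad \tau=T^{1/\zeta}.$$

**Assumption 3.2.** (Mixing and regularity)

- **(E1)** $\mathbb E|\varepsilon_1|^\zeta<\infty$, where $\zeta>2$.
- **(E2)** $\alpha(k)\le Ak^{-\gamma}$, where $\gamma>3$.
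- **(R1)** $(T/h)\,a_\theta^{\gamma-1}\big(\tau(\log T)^{\zeta_0}\big)^{\gamma+1}\to0$ for some $\zeta_0>0$.
- **(R2)** $(Th)^\rho\phi_\theta(h)\to\infty$.

Condition (R1) is exactly that of [1], rearranged.

**Assumption 3.3.** (Covering) There is a sequence $R=R_T>0$ such that $\mathbb P(\max_t\|X_t\|>R)\to0$ and $\Theta$ can be covered by $O(T)$ balls of radius $h/(16R)$.

Assumption 3.3 always holds for finite $\Theta$, since $R$ may then be arbitrarily large.

**Remark 3.1.** Apart from the conditions that we omit, our hypotheses differ from the printed ones in three respects.

(a) In [1], (M2) is imposed for all $x\in\mathcal H$, with a factor $f_1(x)$ in both bounds. Letting $r\to\infty$ gives $f_1(x)/f_1(y)\ge c/C$, so this factor can be absorbed into the constants. The condition then cannot hold on all of $\mathcal H$: infinitely many disjoint intervals would have probabilities bounded away from zero. We require it only on $S$.

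(b) The proof of [1, Theorem 3.1] uses $K_1\ge0$ when it bounds the denominator from below. It uses $\rho\ge1$ when it takes the expectation of $U_{t,T}^{(t/T)}$. For $\rho\ge1$, our (R2) follows from the condition $Th\phi_\theta(h)\to\infty$ of [1]. Examples 4.2 and 4.3 show that neither (R2) nor $K_1\ge 0$ can be dropped.

(c) Compactness and a covering condition are introduced inside the proof of [1, Proposition 3.1]. There, the product of the covering numbers of $\Theta$ and $S$ at radius $h$ is assumed to be $O(1/a_\theta)$, hence $O(\sqrt T)$. At sample size $T^2$, this covers $\Theta$ by $O(T)$ balls of radius $h_{T^2}$. It therefore implies Assumption 3.3 whenever
$$\mathbb P\Big(\max_t\|X_t\|>\frac{h_T}{16h_{T^2}}\Big)\to0.$$
For $h\asymp T^{-\xi}$, bounded moments of $\|X_t\|$ of some order above $1/\xi$ suffice. Without some link between $\Theta$ and the size of the covariates, the theorem is false (Example 4.1).

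### 3.2. Uniform convergence rates for kernel estimators

**Theorem 3.1.** *Under Assumptions 3.1–3.3, there is a constant $M$ such that, with probability tending to one, $D>0$ and*

$$|\hat m_\theta(u,x)-m_\theta(u,x)|\le M\left(\sqrt{\frac{\log T}{Th\phi_\theta(h)}}+h^\beta\right)$$

*simultaneously for all $\theta\in\Theta$, $x\in S$ and $u\in[0,1]$.*

Since $h^\beta\le h^{2\wedge\beta}$ for $h\le 1$, this contains the conclusion of [1, Theorem 3.1], where $u$ is restricted to $[C_1h,1-C_1h]$.

### 3.3. Asymptotic normality for kernel estimators

Fix $\theta$, $x$ and $u\in[0,1]$. As in [1], assume

- **(M3)** $\sup_{s\ne t}\mathbb P\big(d_\theta(x,X_s)\le h,\ d_\theta(x,X_t)\le h\big)\lesssim\phi_\theta(h)^2$.

Define $\hat g^{(1)}=N_\theta^{-1}\sum_tw_t\sigma_t\varepsilon_t$ and $\hat m^{(1)}=D/N_\theta$, and set

$$B_T=\frac{\mathbb E\sum_tw_t\{m_\theta(t/T,X_t)-m_\theta(u,x)\}}{\mathbb ED},\qquad V_T=N_\theta\frac{\operatorname{Var}(\hat g^{(1)})}{(\mathbb E\hat m^{(1)})^2}.$$

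**Theorem 3.2.** *Suppose that (M3) holds, and that Assumptions 3.1 and 3.2 hold with $\Theta=\{\theta\}$ and $S=\{x\}$. Then $B_T=O(h^\beta)$, $V_T\asymp1$, and*

$$\sqrt{N_\theta/V_T}\,\big(\hat m_\theta(u,x)-m_\theta(u,x)-B_T\big)\xrightarrow{d}N(0,1).$$

*In particular, if $V=\lim V_T$ exists, then $V>0$ and $\sqrt{N_\theta}\,(\hat m_\theta-m_\theta-B_T)\xrightarrow{d}N(0,V)$.*

This is [1, Theorem 3.2], which presupposes a limiting variance and omits the square in its denominator. The square is needed: doubling $\phi_\theta$ preserves all hypotheses and doubles the limiting variance, but leaves the printed expression unchanged.

## 4. Counterexamples

In all three examples, $m=0$, $\sigma=1$, and the errors are independent symmetric signs. Take $S=\{0\}$, $h=T^{-1/4}$, $\phi_\theta(r)=r\wedge1$, and $K_2(s)=1-s$ on $[0,1]$. The covariates are independent over time, and (R1) holds with $\gamma=11$ and $\zeta=24$. Let $(e_j)$ be an orthonormal basis. Unless stated otherwise, $K_1(s)=(1-|s|)_+$ and the variables $Z$ are independent and uniform on $[-1,1]$.

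**Example 4.1.** (The covering condition of [1] is insufficient.) Let $\Theta$ consist of $e_1$ and the points $\theta_j=e_1+2^{-j}e_j$, $j\ge2$. Its covering number at radius $h$ is $O(\log T)$. Let $L_t$ be i.i.d. positive integers, independent of everything else, with $\mathbb P(L_t\ge k)\asymp1/\log\log k$ as $k\to\infty$. Put

$$X_t=Z_{t,1}e_1+\sum_{j=2}^{L_t}2^j(Z_{t,j}-Z_{t,1})e_j.$$

Then $\langle\theta_j,X_t\rangle$ equals $Z_{t,j}$ if $j\le L_t$, and $Z_{t,1}$ otherwise. It is uniform on $[-1,1]$, so (M2) holds uniformly on $\Theta$.

Let $E_j$ be the event that, for all $t\le T$, we have $|Z_{t,j}|\le h/2$ when $\varepsilon_t=1$ and $|Z_{t,j}|>h$ when $\varepsilon_t=-1$. Given the errors, these events are independent, each with probability at least $(h/2)^T$. Since $(Th/2)^T\to\infty$, some $E_j$ with $2\le j\le T^T$ occurs with probability tending to one.

Consider the weights at $(\theta_j,u,x)=(\theta_j,1/2,0)$ for such a $j$. Every $t$ with $\varepsilon_t=1$, $L_t\ge T^T$ and $|t/T-1/2|\le h/2$ has weight at least $1/4$. With probability tending to one, there are $\gtrsim Th/\log T$ such $t$. A negative error has positive weight only if $|Z_{t,1}|\le h$ and $|t/T-1/2|\le h$, and there are only $O_{\mathbb P}(Th^2)$ such $t$. Hence $\sup_\theta\hat m_\theta(1/2,0)\to1$ in probability, although $m=0$.

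**Example 4.2.** (Small $\rho$.) Take $\Theta=\{e_1\}$, $X_t^{(u)}=Z_te_1$ and $X_t=(Z_t+3h\mathbb 1_{|Z_t|\le h})e_1$. Definition 2.1 holds with $U_{t,T}^{(u)}=1+3Th\mathbb 1_{|Z_t|\le h}$ and $\rho=1/3$. Yet $D=0$ identically.

**Example 4.3.** (Signed $K_1$.) Take $\Theta=\{e_1\}$ and $K_1(s)=\frac{15}{32}(1-s^2)_+(3-7s^2)$. Let $X_t=(Z_t+t/T-1/2)e_1$, where $Z_t$ has density $\delta$ on $[-1,0)$ and $1-\delta$ on $[0,1]$. At $u=1/2+hy$, a Riemann sum and Chebyshev's inequality give

$$\frac D{Th^2}\xrightarrow{\mathbb P}\iint K_1(s)K_2(|z|)\{\delta+(1-2\delta)\mathbb 1_{s+z>y}\}\,ds\,dz.$$

The limit is $1/2$ at $y=0$. It is negative at $y=7/4$ for small $\delta$, because $K_1<0$ on $(3/4,1)$. By continuity, $D$ vanishes at an interior time with probability tending to one.

## 5. Concluding remarks

Neither proof uses differentiability of $m$, the conditions ($\Sigma$2), ($\Sigma$3), (3.5) and $Th^3\to\infty$ of [1], or its blocking Assumption 3.6. The uniform rate also does without (M3) and without any entropy bound on $S$. The method relies on the independence of the errors in (2.1). It does not address the auxiliary Proposition 3.1 of [1] on arbitrary mixing arrays, which is no longer needed.

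## References

1. B. M. Agua, S. Bouzebda, Single index regression for locally stationary functional time series, *AIMS Mathematics*, **9** (2024).
2. P. L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, *J. Mach. Learn. Res.*, **3** (2002), 463–482.
3. J. Bettinger, F. Portier, A. Saumard, Revisiting local regression: shape regularity, uniform rates, and the limits of random splits, arXiv:2606.28641, 2026.
4. R. C. Bradley, Approximation theorems for strongly mixing random variables, *Michigan Math. J.*, **30** (1983), 69–81.
5. D. Chen, P. Hall, H. G. Müller, Single and multiple index functional regression models with nonparametric link, *Ann. Statist.*, **39** (2011), 1720–1747.
6. R. Dahlhaus, Fitting time series models to nonstationary processes, *Ann. Statist.*, **25** (1997), 1–37.
7. S. Delattre, S. Gaïffas, Nonparametric regression with martingale increment errors, arXiv:1010.6209, 2010.
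8. F. Ferraty, P. Vieu, *Nonparametric functional data analysis*, Springer, 2006.
9. J. Hájek, Z. Šidák, *Theory of rank tests*, Academic Press, 1967.
10. B. E. Hansen, Uniform convergence rates for kernel estimation with dependent data, *Econometric Theory*, **24** (2008), 726–748.
11. S. Janson, T. Łuczak, A. Ruciński, *Random graphs*, Wiley, 2000.
12. D. Kurisu, Nonparametric regression for locally stationary functional time series, *Electron. J. Stat.*, **16** (2022), 3973–3995.
13. C. H. Lampert, L. Ralaivola, A. Zimin, Dependency-dependent bounds for sums of dependent random variables, arXiv:1811.01404, 2018.
14. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Springer, 1991.
15. E. Liebscher, Strong convergence of sums of α-mixing random variables with applications to density estimation, *Stoch. Process. Appl.*, **65** (1996), 69–80.
16. A. Lovas, M. Tukora, Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974, 2026.
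17. E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, *Stoch. Process. Appl.*, **115** (2005), 155–177.
18. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22** (1994), 1679–1706.
19. M. Vogt, Nonparametric regression for locally stationary time series, *Ann. Statist.*, **40** (2012), 2601–2633.

## A. Appendix-A

Condition (R1) gives $(\tau a_\theta)^{\gamma-1}\to0$ and, for large $T$, $a_\theta^{\gamma-1}\le h/T$. By (M2), $\phi_\theta$ is bounded. Hence, uniformly in $\theta$ and for large $T$,

$$\tau a_\theta\to0,\qquad N_\theta^{\gamma-1}\ge T^2/h^2,\qquad N_\theta\lesssim Th. \tag{A.1}$$

In particular, $Th\to\infty$. By (M4) and the supports of the kernels,

$$|m_\theta(t/T,X_t)-m_\theta(u,x)|\lesssim h^\beta\quad\text{whenever }w_t\ne0. \tag{A.2}$$

Choose $0<s_1<s_2$ and $\kappa>0$ such that $K_1(s)\ge\kappa$ for $s_1\le|s|\le s_2$. Let $n=\lfloor(s_2-s_1)Th/2\rfloor$. A *segment* is a set $\{jn+1,\dots,(j+1)n\}\subset\{1,\dots,T\}$, or the set of the last $n$ indices. There are $O(1/h)$ segments. For large $T$ and every $u\in[0,1]$:

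- the window $\{t:|u-t/T|\le C_1h\}$ is covered by $O(1)$ segments;
- there is a segment on which $K_1((u-t/T)/h)\ge\kappa$.

The second fact holds because one of the intervals $Tu\pm Th[s_1,s_2]$ lies in $[0,T]$, and its length is at least $2n$.

**Proof of Theorem 3.1.** Write $\Delta_t=\langle\theta,X_t-x\rangle/h$.

**Step (i): Cells.** Cover $\Theta$ as in Assumption 3.3. Cover the bounded range of $\langle\theta,x\rangle$ on $\Theta\times S$ by $O(1/h)$ intervals of length $h/8$. Together these covers split $\Theta\times S$ into $O(T/h)$ nonrandom cells.

In each cell, choose $(\theta_*,x_*)$ such that $\phi_{\theta_*}(h)\ge\phi_\theta(h)/2$ throughout the cell. A star denotes evaluation at this point, so $a_*\le\sqrt2\,a_\theta$ on the cell. For $(\theta,x)$ in the cell,

$$\Delta_t=\Delta_t^*+\langle v_1,X_t/R\rangle+v_2,\qquad \|v_1\|\le\tfrac18,\quad|v_2|\le\tfrac18, \tag{A.3}$$

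where $v_1=R(\theta-\theta_*)/h$ and $v_2=(\langle\theta_*,x_*\rangle-\langle\theta,x\rangle)/h$.

**Step (ii): Counts.** Fix a cell, a segment $J$, and $r\in\{1/2,2\}$. By Lemma B.1, $\mathbb P(|\Delta_t^*|\le r)\asymp\phi_{\theta_*}(h)$. Apply Lemma B.2 with $q=\lceil N_*/\log^2T\rceil$, noting that $q\asymp N_*/\log^2T$ and $q\le n$ by (A.1). We obtain

$$\#\{t\in J:|\Delta_t^*|\le r\}\asymp N_*, \tag{A.4}$$

except on an event of probability

$$\lesssim Te^{-c\log^2T}+Th\,\frac{(\log T)^{2\gamma}}{N_*^\gamma}\le Te^{-c\log^2T}+\frac{h^3}T\,\frac{(\log T)^{2\gamma}}{N_*}=o\Big(\frac{h^2}T\Big).$$

There are $O(T/h^2)$ choices of cell, segment and $r$. Let $\Omega_T$ be the event that (A.4) holds for all of them and that $\max_t\|X_t\|\le R$. It depends only on the covariates, and $\mathbb P(\Omega_T)\to1$.

On $\Omega_T$, (A.3) gives $|\Delta_t-\Delta_t^*|\le1/4$. Use (A.4) with $r=1/2$ on a segment where $K_1\ge\kappa$. Each counted index has $w_t\ge\kappa K_2(3/4)>0$, so

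$$D\gtrsim N_*\quad\text{throughout the cell, for all }u\in[0,1]. \tag{A.5}$$

Moreover, throughout the cell, $w_t$ vanishes outside

$$I=\{t:|u-t/T|\le C_1h,\ |\Delta_t^*|\le2\}.$$

By (A.4) with $r=2$, we have $|I|\lesssim N_*$.

**Step (iii): Noise.** Condition on covariates in $\Omega_T$, and write $\mathbb E_X$ and $\mathbb P_X$ for the conditional expectation and probability. Put

$$\mu=\mathbb E[\varepsilon_1\mathbb 1_{|\varepsilon_1|\le\tau}],\qquad\eta_t=\varepsilon_t\mathbb 1_{|\varepsilon_t|\le\tau}-\mu,\qquad G=\sum_tw_t\sigma_t\eta_t.$$

Fix a cell and $u$. The function $\psi(s)=K_2(|s+1|)$ is Lipschitz on $\mathbb R$, and $\psi(0)=0$. By (A.3),

$$a_*G=\sum_{t\in I}z_t\,\psi(\langle v,b_t\rangle),\qquad z_t=a_*K_1\Big(\frac{u-t/T}h\Big)\sigma_t\eta_t,$$

where $v=(1,v_1,v_2)$ and $b_t=(\Delta_t^*-1,X_t/R,1)$ belong to $\mathbb R\oplus\mathcal H\oplus\mathbb R$. Only $v$ varies within the cell. We have $\|v\|\le2$, and $\|b_t\|\le4$ for $t\in I$.

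The $z_t$ are independent and centered, with $|z_t|\lesssim\tau a_*\to0$ and $\mathbb E_Xz_t^2\lesssim a_*^2$. Lemma B.3 and the inequality $\cosh s\le1+s^2$ for $|s|\le1$ give

$$\mathbb E_X\exp\Big(a_*\sup_{\rm cell}|G|\Big)\le2\exp(Ca_*^2N_*)=2T^{C}.$$

By Markov's inequality,

$$\mathbb P_X\Big(\sup_{\rm cell}|G|>(C+4)a_*N_*\Big)\le2T^{-4}.$$

Sum this over all cells and all $u\in\{0,1/T,\dots,1\}$, which form $O(T^3)$ pairs. Moving any other $u$ to the nearest grid point changes $O(Th)$ weights by $O(1/(Th))$ each. It therefore changes $G$ by $O(\tau)$, and $\tau\le1/a_*\le a_*N_*$ for large $T$. Thus, with probability tending to one,

$$|G|\lesssim a_*N_*\quad\text{throughout every cell, for all }u\in[0,1]. \tag{A.6}$$

**Step (iv): Conclusion.** By (E1) and (A.1),

$$\mathbb P\Big(\max_{t\le T}|\varepsilon_t|>\tau\Big)\le T\,\mathbb P(|\varepsilon_1|^\zeta>T)\to0,\qquad|\mu|\le\tau^{1-\zeta}\,\mathbb E|\varepsilon_1|^\zeta\lesssim T^{-1/2}\lesssim a_\theta.$$

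So, with probability tending to one, $\varepsilon_t=\eta_t+\mu$ for all $t\le T$. Since the weights are nonnegative, (A.2), (A.5) and (A.6) yield

$$|\hat m_\theta(u,x)-m_\theta(u,x)|\lesssim h^\beta+|\mu|+\frac{|G|}D\lesssim h^\beta+a_\theta.\qquad\square$$

**Proof of Theorem 3.2.** Write $N=N_\theta$ and $\phi=\phi_\theta(h)$. Let $g_t$ be any functions of $X_t$ with $|g_t|\lesssim w_t$. Lemma B.1 gives $\operatorname{Var}(g_t)\lesssim\phi$. For $s\ne t$, (M3), Lemma B.1 and (2.2) give

$$|\operatorname{Cov}(g_s,g_t)|\lesssim\min\{\phi^2,|s-t|^{-\gamma}\}\le\phi\,|s-t|^{-\gamma/2}.$$

Only $O(Th)$ indices contribute, and $\gamma/2>1$. Hence $\operatorname{Var}(\sum_tg_t)\lesssim N$. We apply this bound to $D$ and to

$$Q=\sum_tw_t^2\sigma_t^2,\qquad H=\sum_tw_t\{m_\theta(t/T,X_t)-m_\theta(u,x)-B_T\}.$$

Lemma B.1 and the two facts about segments give $\mathbb ED\asymp\mathbb EQ\asymp N$. Therefore $D/\mathbb ED\to1$ and $Q/\mathbb EQ\to1$ in probability, and $V_T=N\,\mathbb EQ/(\mathbb ED)^2\asymp1$. By (A.2), $|B_T|\lesssim h^\beta$, so the variance bound applies to $H/h^\beta$. Since $\mathbb EH=0$, we get $H=o_{\mathbb P}(\sqrt N)$.

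On the event $Q>0$, whose probability tends to one, put $c_t=w_t\sigma_t/\sqrt Q$. Then

$$\sqrt{\frac N{V_T}}\,(\hat m_\theta-m_\theta-B_T)=\frac{\mathbb ED}D\left(\sqrt{\frac Q{\mathbb EQ}}\sum_tc_t\varepsilon_t+\frac H{\sqrt{\mathbb EQ}}\right).$$

For deterministic weights with $\sum_tc_t^2=1$, the Lindeberg sum of $\sum_tc_t\varepsilon_t$ at level $\delta$ is at most $\mathbb E[\varepsilon_1^2\mathbb 1_{|\varepsilon_1|>\delta/\max_t|c_t|}]$. By Lindeberg's theorem, the distribution function of this sum approaches the standard normal one as $\max_t|c_t|\to0$, uniformly over such weights (cf. [9]).

Our weights are independent of the errors, and $\max_t|c_t|\lesssim Q^{-1/2}\to0$ in probability. Conditioning and bounded convergence give $\sum_tc_t\varepsilon_t\xrightarrow{d}N(0,1)$. Slutsky's lemma finishes the proof. $\square$

## B. Appendix-B

**Lemma B.1.** *Under (M1), (M2) and (R2), for each fixed $r>0$, we have $\mathbb P(d_\theta(x,X_t)\le rh)\asymp\phi_\theta(h)$, uniformly in $\theta\in\Theta$, $x\in S$ and $t\le T$.*

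*Proof.* Let $F(s)=\mathbb P(d_\theta(x,X_t^{(t/T)})\le s)$. By (M2) and the monotonicity of $F$, there is a constant $\delta\in(0,1)$ such that, for $0<s<r_0$,

$$2\delta sF(s)\le\int_0^sF(y)\,dy\le sF((1-\delta)s)+\delta sF(s).$$

Thus $F((1-\delta)s)\ge\delta F(s)$. Iterating gives $F(rh)\asymp F(h)\asymp\phi_\theta(h)$ for each fixed $r>0$. By Markov's inequality and (R2),

$$\mathbb P\big(d_\theta(X_t,X_t^{(t/T)})>rh/2\big)\lesssim(Th)^{-\rho}=o(\phi_\theta(h)).$$

Up to this error, the required probability lies between $F(rh/2)$ and $F(3rh/2)$. $\square$

Chernoff's bound [11, Theorems 2.1 and 2.8] states that a sum of independent indicators with mean $\nu$ lies outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$.

**Lemma B.2.** *For $n$ consecutive indices $t$, let $A_t\in\sigma(X_t)$ satisfy $\mathbb P(A_t)\ge p$, and put $W=\sum_t\mathbb 1_{A_t}$. For every integer $1\le q\le n$,*

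$$\mathbb P\big(W\notin[\tfrac12\mathbb EW,2\mathbb EW]\big)\le2q\,e^{-np/(16q)}+2n\alpha(q).$$

*Proof.* Let $\xi_1,\dots,\xi_k$ be the indicators in one residue class modulo $q$, in time order. Then $k\ge n/(2q)$. Let $\xi_1',\dots,\xi_k'$ have the same marginals and be independent of each other and of the $\xi_j$.

Take any $f:\{0,1\}^k\to\{0,1\}$, and replace $\xi_j$ by $\xi_j'$ in the order $j=k,\dots,1$. Up to sign, the replacement of $\xi_j$ changes $\mathbb Ef$ by $\operatorname{Cov}(g(\xi_1,\dots,\xi_{j-1}),\xi_j)$, where

$$g(y)=\mathbb E\big[f(y,1,\xi_{j+1}',\dots,\xi_k')-f(y,0,\xi_{j+1}',\dots,\xi_k')\big]\in[-1,1].$$

By (2.2), the total change is at most $2k\alpha(q)$. By Chernoff's bound, the sum over this class is therefore within a factor two of its mean, except with probability at most $2e^{-np/(16q)}+2k\alpha(q)$. Sum over the $q$ classes. $\square$

Let $\omega_t$ be independent symmetric signs. The contraction principle [14, Theorem 4.12] states that

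$$\mathbb E\,\Phi\Big(\tfrac12\sup_{y\in\mathcal A}\Big|\sum_t\omega_t\varphi_t(y_t)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{y\in\mathcal A}\Big|\sum_t\omega_ty_t\Big|\Big) \tag{B.1}$$

whenever $\mathcal A\subset\mathbb R^k$ is bounded, $\Phi:\mathbb R_+\to\mathbb R_+$ is convex and increasing, and the $\varphi_t$ are 1-Lipschitz with $\varphi_t(0)=0$.

**Lemma B.3.** *Let $z_1,\dots,z_k$ be independent, centered, bounded real variables, and let $b_1,\dots,b_k$ be fixed vectors in a Hilbert space. If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then*

$$\mathbb E\exp\Big(\sup_{\|v\|\le2}\Big|\sum_tz_t\psi(\langle v,b_t\rangle)\Big|\Big)\le2\prod_t\mathbb E\cosh\big(8L\|b_t\|z_t\big).$$

*Proof.* Let $(z_t')$ be an independent copy of $(z_t)$, and take the signs independent of both. By Jensen's inequality, replacing $z_t$ by $z_t-z_t'$ can only increase the left side. These differences have the same joint law as $\omega_t(z_t-z_t')$. By convexity, the left side is thus at most

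$$\mathbb E\exp\Big(2\sup_{\|v\|\le2}\Big|\sum_t\omega_tz_t\psi(\langle v,b_t\rangle)\Big|\Big).$$

Given $(z_t)$, discard the zero terms. Apply (B.1) with $\Phi(s)=e^{4s}$, $y_t=Lz_t\langle v,b_t\rangle$ and $\varphi_t(y)=z_t\psi(y/(Lz_t))$. This gives the bound

$$\mathbb E\exp\Big(8L\Big\|\sum_t\omega_tz_tb_t\Big\|\Big)\le2\,\mathbb E\cosh\Big(8L\Big\|\sum_t\omega_tz_tb_t\Big\|\Big).$$

Finally, any vectors $a$ and $b$ satisfy

$$\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\le\cosh\|a\|\,\cosh\|b\|.$$

Indeed, $s\mapsto\cosh\sqrt s$ is convex and $\|a\pm b\|^2=\|a\|^2+\|b\|^2\pm2\langle a,b\rangle$. For given norms, the left side is therefore largest when $a$ and $b$ are collinear, and then equality holds. Average over the signs one at a time using this inequality, and then use the independence of the $z_t$. $\square$
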